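# The Cost of Numerical Rank Estimation in Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real $m\times n$ matrix ($m\ge n$) has at most $r$ singular values above a known threshold. A rank estimator must count those that are at least $\gamma$ times the threshold, and may count or ignore those in between. The estimator of Meier and Nakatsukasa uses $O(r)$ matrix–vector products, and in the worst case it needs $\gamma$ of order $\sqrt{n/r}$. We show how far this can be improved. Let $r\to\infty$ and $n/r\to\infty$, with $\gamma$ bounded away from 1. Every adaptive randomized algorithm with fixed failure probability $\delta<1/2$ needs at least
$$\Big(1-\big(\tfrac{\delta}{1-\delta}\big)^4-o(1)\Big)\,\frac{r\log(n/r)}{4\operatorname{arccosh}\gamma}$$
products, even on symmetric matrices with a true spectral gap. A shifted Chebyshev sketch attains this count with the first factor replaced by $1+o(1)$, up to rounding to whole passes. Hence, with $(1+o(1))r$ products and as $\delta\to0$, the best exponent of $n/r$ in the gap is $1/4$. For fixed $\gamma$ and as $\delta\to0$, counting the dominant singular values costs half as much as finding their singular subspace. The lower bound rests on an approximate log-convexity inequality for spherical integrals as a function of the rank.

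## 1. Introduction

Most algorithms for low-rank approximation ask for the rank in advance. A separate routine that supplies the rank is attractive when it is cheaper than the approximation itself. Since its output is a single integer, one may hope that it is much cheaper.

Meier and Nakatsukasa [12] give such a routine. Given an upper bound $r$ on the rank of $A$, they multiply $A$ by about $1.1r$ random vectors, compress the result from the left, and count the singular values above a tolerance. They ask only that the singular values on either side of the returned index respect the tolerance in order of magnitude. When the spectrum has a wide gap, this forces the exact rank.

Their error bound [12, Thm. 4] contains a term of order $\sigma_{r+1}(A)\sqrt{n/r}$. A long flat tail of small singular values can therefore hide any gap much narrower than $\sqrt{n/r}$. This raises three questions. Is the square root necessary? Can adaptively chosen vectors handle a constant gap with $O(r)$ products? Is estimating the rank cheaper than finding the range?

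In this work we answer these questions for real matrices in exact arithmetic, asymptotically as $r$ and $n/r$ grow. The square root can be replaced by a fourth root. A constant gap requires order $r\log(n/r)$ products. For a constant gap and small failure probability, the saving over range finding is a factor of two. The main contribution is the lower bound. The accompanying algorithm combines known ingredients.

*Notation.* Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, with $\sigma_0=\infty$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $P_E$ for the orthogonal projector onto a subspace $E$. For $f\in E$, we put $E\ominus f=E\cap f^\perp$. A *uniform* subspace or projector has the orthogonally invariant law. Logarithms are natural.

A *Gaussian matrix* has iid $\mathcal N(0,1)$ entries. If $G$ is a $p\times q$ Gaussian matrix with $p\ge q$, then $\mathbb E\|G\|\le\sqrt p+\sqrt q$, and each of
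$$\sigma_1(G)\le\sqrt p+\sqrt q+t,\qquad \sigma_q(G)\ge\sqrt p-\sqrt q-t \tag{1}$$
fails with probability at most $e^{-t^2/2}$ [3].

### 1.1 The estimation problem and the main result

We scale the matrix so that the lower threshold is 1.

**Definition 1.** Let $\gamma>1$. An integer $\hat r$ is *$\gamma$-acceptable* for $A\in\mathbb R^{m\times n}$ if
$$\sigma_{\hat r}(A)>1\quad\text{and}\quad\sigma_{\hat r+1}(A)<\gamma .$$
Let $T_\delta=T_\delta(m,n,r,\gamma)$ be the least $T$ for which some randomized algorithm, using at most $T$ adaptively chosen products $Ax$ or $A^Ty$, returns a $\gamma$-acceptable integer with probability at least $1-\delta$ for every $A$ with $\sigma_{r+1}(A)\le1$.

The goal suggested in [12, Sec. 1.1] is the case $\gamma=100$, with $0.1\epsilon\|A\|$ scaled to 1. Define
$$D=\frac{\log(n/r)}{4\operatorname{arccosh}\gamma},\qquad c_\delta=1-\Big(\frac{\delta}{1-\delta}\Big)^4 .$$

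**Theorem 2.** *Fix $0<\delta<1/2$. Along any sequence of parameters with $m\ge n$ and*
$$r\to\infty,\qquad n/r\to\infty,\qquad \gamma-1\ge (r/n)^{o(1)}, \tag{2}$$
*we have*
$$(c_\delta-o(1))\,r\max\{1,D\}\ \le\ T_\delta\ \le\ (1+o(1))\,r\,\big\lceil(1+o(1))D\big\rceil .$$
*The lower bound holds even if $\|A\|$ is given and $A$ has no singular value in $(1,\gamma)$. For $m=n$, the matrix may also be assumed symmetric.*

The last condition in (2) holds whenever $\gamma$ is bounded away from 1, and it allows $\gamma$ to grow arbitrarily fast. The constant $c_\delta$ equals $15/16$ for $\delta=1/3$ and exceeds $0.9998$ for $\delta=0.1$. We note two cases.

- For fixed $\gamma$, the ratio $T_\delta/(rD)$ lies asymptotically in $[c_\delta,1]$. So no choice of constants in the order-of-magnitude goal can be met with $O(r)$ products uniformly in $n$.
- With $(q+o(1))r$ products, for a fixed integer $q\ge1$, a gap $(n/r)^{1/(4q)+o(1)}$ is sufficient and a gap $(n/r)^{c_\delta/(4q)-o(1)}$ is necessary.

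Section 2 reviews earlier work. Sections 3 and 4 establish the two ingredients of the lower bound, and Section 5 combines them. Section 6 gives the algorithm and the comparison with range finding.

## 2. Related work

### 2.1 Rank estimators

Andoni and Nguyen [1] showed that two-sided sketches retain coarse spectral information, and [12] turned this into a practical estimator. Another approach estimates the trace of a spectral filter [19]. The recent survey [6] covers both.

Swartworth and Woodruff [18] observed that subtracting a multiple of the identity from a symmetric sketch improves its eigenvalue estimates. Our algorithm applies their idea to a Gram matrix and adds standard Chebyshev acceleration.

### 2.2 Lower bounds

Li and Woodruff [11] prove that $\Omega(n^2/\gamma^4)$ nonadaptive linear measurements are needed to detect one singular value of relative size $\gamma$. Thus the square root is unavoidable for a method that keeps only an $O(r)\times O(r)$ sketch. Their result does not cover adaptive products.

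For adaptive products, Sun, Woodruff, Yang and Zhang [17] show that order $r$ products are needed to determine the rank. Swartworth and Woodruff [18, App. A] study the rank of a random projector from exact products, a model that also appears as one step in Section 5. Simchowitz, El Alaoui and Recht [15] prove a logarithmic lower bound for detecting a single outlier. Dereziński, Epperly and Meyer [4] bound the cost of a spectral sum from below by a polynomial approximation degree. These bounds reflect either the width or the depth of a block Krylov method. To our knowledge, a lower bound by their product was not known for rank estimation, even up to a constant.

The closest work is [16], where Simchowitz, El Alaoui and Recht prove an $\Omega(r\log n/\sqrt{\mathrm{gap}})$ bound for *finding* a dominant eigenspace in sufficiently large dimension. See [20] for recent bounds on low-rank approximation. We take from [16] the deformed Gaussian ensemble, its conditional law after adaptive queries, and the idea of measuring progress by a determinant. Our use of a random rotation to restrict the queries is in the spirit of Chewi et al. [2].

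Hardness of finding does not directly give hardness of counting. Within our budget, an algorithm can locate a constant fraction of the dominant subspace. By symmetry it then has substantial overlap with every planted vector, so one cannot argue that an additional planted vector goes unseen. Revealing all the other planted vectors does not help the proof either, because the last one can then be found with $O(\log n)$ products when the gap is constant.

### 2.3 Related work in statistics

The outlier of a deformed Wigner matrix is well understood [7], and spherical integrals are a standard expression for likelihood ratios in spiked models; see Onatski, Moreira and Hallin [14]. Here the number of spikes grows, the observations are adaptive, and many spikes are plainly visible. We do not evaluate the likelihoods $p_j$ of the different ranks. We show instead that $p_k^2\le C\,p_{k-1}p_{k+1}$ on typical data, so that rank $k$ cannot be separated from both of its neighbours.

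## 3. Few products expose few directions: $\lambda_{b+1}(H)\le1-\eta$

### 3.1 The hard matrices

Assume (2). We may take $m=n$, since zero rows can be appended. Put $\alpha=r/n$ and $\zeta=\alpha^{1/4}$, and define $\theta>1$ by
$$\theta+\theta^{-1}=(2+\zeta)\gamma+\zeta .$$
Then $\gamma\le\cosh\log\theta\le(1+\zeta)\gamma$. Since $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, it follows that $0\le\log\theta-\operatorname{arccosh}\gamma\le\sqrt{2\zeta}$. By (2),
$$\operatorname{arccosh}\gamma\ge\alpha^{o(1)},\qquad \log\theta=(1+o(1))\operatorname{arccosh}\gamma,\qquad 1-\theta^{-1}\ge\alpha^{o(1)}. \tag{3}$$

Let $Z$ be a GOE matrix: it is symmetric, with independent centered normal entries of variance $1/n$ above the diagonal and $2/n$ on it. Let $P=WW^T$ be an independent uniform projector of rank $j$, where $W^TW=I_j$. Set
$$A_j=\frac{\theta P+Z}{2+\zeta}.$$

**Lemma 3.** *For $j\in\{r-2,r-1,r\}$, with probability $1-o(1)$ we have $\|Z\|\le2+\zeta$ and $\lambda_j(A_j)\ge\gamma$. On this event $\sigma_{j+1}(A_j)\le1$, so $j$ is the only $\gamma$-acceptable answer.*

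This is the usual outlier estimate. The appendix gives a proof that covers all $r=o(n)$.

### 3.2 An oracle whose log-likelihood is linear in $P$

A *span procedure* may use private randomness, and it runs as follows for $t=1,\dots,T$.

1. It receives a random vector $\omega_t$.
2. It chooses a unit vector $x_t\in\operatorname{span}(\omega_1,\dots,\omega_t,y_1,\dots,y_{t-1})$ orthogonal to $x_1,\dots,x_{t-1}$.
3. It receives $y_t=\theta Px_t+g_t$.

The vectors $\omega_t$ and $g_t$ are iid $\mathcal N(0,I/n)$ and independent of $P$. We collect the four families of vectors in $n\times T$ matrices $\Omega,X,Y,G$.

For an algorithm that queries a symmetric matrix, we may also assume that the queries are the orthonormal columns of an $n\times T$ matrix $X$. Indeed, we can orthogonalize each query and replace redundant ones by new directions.

**Lemma 4.** *Let $2T<n$. For every algorithm that uses $T$ products with $A_j$, there is a span procedure, not depending on $j$, for which the output and the singular values of $PX$ have the same joint law as for the algorithm.*

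*Proof.* Let $\Pi_t=I-\sum_{s<t}x_sx_s^T$. By symmetry, $(I-\Pi_t)A_jx_t$ is determined by the earlier answers.

Given $P$ and the past, $\Pi_tZ\Pi_t$ is a GOE matrix on the range of $\Pi_t$, with the same entry variances. This follows by induction: rotate the next query to a coordinate vector, and note that its answer reveals just one row and column. Hence $\Pi_tZx_t$ has conditional law $\mathcal N(0,(\Pi_t+x_tx_t^T)/n)$. We can therefore simulate $\Pi_t(\theta P+Z)x_t$ by $\Pi_ty_t+z_tx_t$, with a private $z_t\sim\mathcal N(0,1/n)$.

It remains to enforce the span condition. Let $O$ be an independent Haar orthogonal matrix. When the simulation asks for $x$, we query $Ox$ and return $O^T$ times the answer. This replaces $P$ by $O^TPO$ and leaves the joint law in the statement unchanged.

We sample $O$ only as it is needed. Before step $t$, it has been specified as an isometry from a subspace $\mathcal K'$ onto the span $\mathcal K$ of the actual queries and answers so far. Its remaining part is a uniform isometry from $\mathcal K'^\perp$ to $\mathcal K^\perp$. If the next query has a component outside $\mathcal K'$, we map its direction to the normalized projection of $\omega_t$ onto $\mathcal K^\perp$. This vector is uniform, as required. We sample the preimage of each new answer direction privately. By induction, every actual query lies in the required span. ∎

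Take as reference the law of the transcript, including the private randomness, when $P=0$. Since $\|Px_t\|^2=x_t^TPx_t$, the density of the transcript given $P$ is
$$\prod_{t=1}^T\exp\Big(n\theta\,y_t^TPx_t-\frac{n\theta^2}{2}x_t^TPx_t\Big)=\exp\Big(\frac n2\operatorname{tr}PH\Big), \tag{4}$$
where
$$H=\theta(XY^T+YX^T)-\theta^2XX^T .$$
The matrix $H$ is a function of the transcript and has rank at most $2T$. We think of its eigenvectors with eigenvalues near or above 1 as the directions that the procedure has exposed.

### 3.3 Counting the exposed directions

Let $J=[\,W\ \ G\ \ \Omega\,]$, and suppose that $\tilde\epsilon:=8\sqrt{(T+r)/n}\le1/2$. Apply (1), with $t=\sqrt r$, to $\sqrt n\,[G\ \Omega]$ and to $\sqrt n\,W^T[G\ \Omega]$. Since $3\sqrt3+\sqrt6<8$, we obtain for $j\le r$
$$\mathbb P\{\|J^TJ-I\|\le\tilde\epsilon\}\ge1-3e^{-r/2}. \tag{5}$$
The rest of this section is deterministic.

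**Lemma 5.** *Let $C$ be a strictly triangular $T\times T$ matrix with $\|C\|\le(1-\tilde\epsilon)^{-1/2}$, and let $0<\mu<\theta-1$. The number of singular values of $I-\theta C$ that are at most $\mu$ does not exceed*
$$\frac{T(\log\theta+\tilde\epsilon)}{\log((\theta-1)/\mu)} .$$

*Proof.* Write $\theta C=\vartheta\bar C$, where $\vartheta=\theta/\sqrt{1-\tilde\epsilon}$ and $\|\bar C\|\le1$. For every $u$,
$$\|(\vartheta I-\bar C)u\|^2-\|(I-\vartheta\bar C)u\|^2=(\vartheta^2-1)\big(\|u\|^2-\|\bar Cu\|^2\big)\ge0 .$$
Hence $K=(I-\vartheta\bar C)(\vartheta I-\bar C)^{-1}$ is a contraction. By triangularity, $\det K=\vartheta^{-T}$. Also $\sigma_i(I-\theta C)\ge(\theta-1)\sigma_i(K)$ for each $i$.

If $\ell$ singular values of $I-\theta C$ are at most $\mu$, it follows that $\vartheta^{-T}\le(\mu/(\theta-1))^\ell$. Finally, $\log\vartheta\le\log\theta+\tilde\epsilon$. ∎

**Lemma 6.** *Consider a run of a span procedure with $\|J^TJ-I\|\le\tilde\epsilon\le1/2$, and put $R=W^TX$.*

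*(a) There is a matrix $C$ as in Lemma 5 such that*
$$\|R(I-\theta C)\|\le2\tilde\epsilon,\qquad\|G^TX-C\|\le2\tilde\epsilon .$$

*(b) If $4\sqrt{\tilde\epsilon}\le\nu<1-\theta^{-1}$, then the number of eigenvalues of $H$ greater than $1-\nu^2/50$ is at most*
$$\min\Big\{T,\ \frac{T(\log\theta+\tilde\epsilon)}{\log((1-\theta^{-1})/\nu)}\Big\}. \tag{6}$$

*Proof.* (a) The span condition gives $X=YC+\Omega C_0$ with $C$ strictly upper triangular. Since $Y=G+\theta WR$, we have
$$X=JK,\qquad K=\begin{bmatrix}\theta RC\\ C\\ C_0\end{bmatrix}.$$
From $X^TX=I$ we get $\|K\|\le(1-\tilde\epsilon)^{-1/2}$. Therefore $\|J^TX-K\|=\|(J^TJ-I)K\|\le2\tilde\epsilon$. The first two block rows give the claim.

(b) Put $\Delta=I-\theta C$. Let $\mathcal X\subset\mathbb R^T$ be spanned by the left singular vectors of $\Delta$ with singular values greater than $\theta\nu$. By Lemma 5, the codimension of $\mathcal X$ is at most (6).

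Every $\xi\in\mathcal X$ satisfies $\|\Delta^T\xi\|\ge\theta\nu\|\xi\|$. It can also be written as $\xi=\Delta z$ with $\|z\|\le\|\xi\|/(\theta\nu)$. Part (a) then gives
$$\theta\|R\xi\|\le\frac{2\tilde\epsilon}{\nu}\|\xi\| .$$
Now use $Y\xi=G\xi+\theta WR\xi$, together with $\|R\|\le1$ and $\tilde\epsilon\le\nu^2/16$. We obtain
$$\|Y\xi\|^2\le(1+\tilde\epsilon)\Big(1+\frac{4\tilde\epsilon^2}{\nu^2}\Big)\|\xi\|^2\le(1+2\tilde\epsilon)\|\xi\|^2, \tag{7}$$
$$\|X^TY\xi-C^T\xi\|\le\Big(2\tilde\epsilon+\frac{2\tilde\epsilon}{\nu}\Big)\|\xi\|\le\frac\nu4\|\xi\|. \tag{8}$$

Take any $v\in\mathbb R^n$ with $\xi=X^Tv\in\mathcal X$, and set $d=\|v-\theta Y\xi\|$. By (8),
$$d\ge\|\xi-\theta X^TY\xi\|\ge\|\Delta^T\xi\|-\frac{\theta\nu}{4}\|\xi\|\ge\frac{\theta\nu}{2}\|\xi\| .$$
Consequently $\|v\|\le d+2\theta\|\xi\|\le5d/\nu$. The definition of $H$ and (7) now give
$$\|v\|^2-v^THv=d^2-\theta^2\big(\|Y\xi\|^2-\|\xi\|^2\big)\ge d^2\Big(1-\frac{8\tilde\epsilon}{\nu^2}\Big)\ge\frac{\nu^2}{50}\|v\|^2 .$$
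These vectors $v$ form a subspace of codimension at most (6). The Courant–Fischer theorem finishes the proof. ∎

We will take $\nu$ slightly larger than $\sqrt{\tilde\epsilon}$, that is, about $(r/n)^{1/4}$. This is the source of the constant 4 in $D$.

## 4. Unexposed directions are hard to count: $\Phi_{j-1}\Phi_{j+1}/\Phi_j^2\ge1-o(1)$

Let $S$ be a symmetric $N\times N$ matrix. For a subspace $E\subset\mathbb R^N$, put $e(E)=\exp(\frac12\operatorname{tr}SP_E)$. Define the spherical integral
$$\Phi_j=\Phi_j(S)=\mathbb E\,e(E),\qquad E\text{ uniform of dimension }j .$$
Let $\mu_j$ be the law with density $e(E)/\Phi_j$ with respect to the uniform law. We also write
$$\chi(x)=\frac{\Gamma((x+1)/2)}{\Gamma(x/2)},\qquad\text{so that }\chi(x)\sim\sqrt{x/2}\ \text{ as }x\to\infty .$$

**Theorem 7.** *Let $s,j\ge1$ and $\lambda\ge0$. Suppose that $\operatorname{rank}S\le s$, that $S\preceq\lambda I$, and that $\kappa:=N-s-j-1-\lambda>0$. Then*
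$$\frac{\Phi_{j-1}\Phi_{j+1}}{\Phi_j^2}\ \ge\ \frac{\chi(N-j-s)}{\chi(N-j)}\Big(1-\frac{32N(s+j)}{\kappa^2}\Big).$$

No bound on the negative eigenvalues of $S$ is required. The proof uses two lemmas. The first moves one dimension between two independent subspaces without changing the sum of their projectors.

**Lemma 8.** *Let $E$ and $F$ be independent uniform subspaces of $\mathbb R^N$ of dimensions $j-1$ and $j$, where $2j\le N$. Let $f$ be a unit vector spanning $F\cap E^\perp$, which is almost surely a line. Then $(F\ominus f,\ E+\mathbb Rf)$ has the same law as $(E,F)$.*

*Proof.* The subspaces $E$ and $F\ominus f$ lie in $f^\perp$ and have equal dimensions. Reflecting each pair of their principal vectors in its bisector gives an orthogonal map that exchanges the two subspaces and fixes $f$. The new pair therefore lies in the same orbit of the orthogonal group as $(E,F)$.

After an independent Haar rotation, the two pairs thus have the same law. Both laws were already invariant, because the construction commutes with rotations. ∎

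The second lemma uses an inequality of Hargé [10]. If a random vector $u$ has an even log-concave density with respect to the law of a centered Gaussian vector $g$, then $\mathbb E\,\psi(u)\le\mathbb E\,\psi(g)$ for every nonnegative convex function $\psi$.

**Lemma 9.** *Under the hypotheses of Theorem 7, let $\Pi$ be the projector onto an $s$-dimensional subspace containing the range of $S$. If $F\sim\mu_j$, then*
$$\mathbb E\|\Pi P_F\|^2\le3(s+j)/\kappa .$$
*If $j=1$ and $w$ is a unit vector spanning $F$, then $\mathbb E\,(\Pi w)(\Pi w)^T\preceq\Pi/\kappa$.*

*Proof.* Choose a uniformly random orthonormal basis of $F$. Let $K\in\mathbb R^{s\times j}$ hold its coordinates in the range of $\Pi$, and let $S_0$ be the restriction of $S$ to that range.

An $s\times j$ block of a Haar orthogonal matrix of order $N\ge s+j$ has density proportional to $\det(I-K^TK)^{(N-s-j-1)/2}$ on $\|K\|<1$ [5, Ch. 7]. Under $\mu_j$, the density of $K$ on this set is therefore proportional to
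$$e^{-\kappa\|K\|_F^2/2}\,\exp\Big(-\frac12\operatorname{tr}K^T(\lambda I-S_0)K-\frac{\kappa+\lambda}{2}\sum_{i\ge2}\frac{\operatorname{tr}(K^TK)^i}{i}\Big).$$
The second factor is even and log-concave, because each $\operatorname{tr}(K^TK)^i$ is a power of a Schatten norm.

Hargé's inequality now compares $K$ with $G/\sqrt\kappa$, where $G$ is an $s\times j$ Gaussian matrix. The first claim follows from $\mathbb E\|G\|^2\le(\sqrt s+\sqrt j)^2+1\le3(s+j)$, where we used $\operatorname{Var}\|G\|\le1$. For the second, take $\psi$ to be the square of a linear form. ∎

*Proof of Theorem 7.* We may assume that the right-hand side is positive. Then $N\ge\kappa>32(s+j)$.

*An exact identity.* For a subspace $\mathcal V$, let $\varphi(\mathcal V)$ be the average of $\exp(\frac12w^TSw)$ over its unit sphere. Take $E,F,f$ as in Lemma 8. Adding a uniform orthogonal direction to a uniform subspace gives a uniform subspace, so
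$$\Phi_j^2=\mathbb E\big[e(E)e(F)\varphi(E^\perp)\big],\qquad \Phi_{j-1}\Phi_{j+1}=\mathbb E\big[e(E)e(F)\varphi(F^\perp)\big].$$
Apply Lemma 8 to the second expectation. The exchange preserves $P_E+P_F$, and hence $e(E)e(F)$. It replaces $F^\perp$ by $E^\perp\ominus f$. Thus
$$\frac{\Phi_{j-1}\Phi_{j+1}}{\Phi_j^2}=\widetilde{\mathbb E}\,\frac{\varphi(E^\perp\ominus f)}{\varphi(E^\perp)}, \tag{9}$$
where $\widetilde{\mathbb E}$ uses the weight $e(E)e(F)\varphi(E^\perp)/\Phi_j^2$. Under this weight, $F\sim\mu_j$, and $E$ is a uniform hyperplane in an independent sample from $\mu_j$.

Fix $\Pi$ as in Lemma 9, and put $a_E=\|\Pi P_E\|^2$ and $a_F=\|\Pi P_F\|^2$. Then
$$\widetilde{\mathbb E}\,a_E\le\frac{3(s+j)}\kappa,\qquad\widetilde{\mathbb E}\,a_F\le\frac{3(s+j)}\kappa. \tag{10}$$

*The integrand as a density.* Fix $E$ and $F$. Write $\mathcal V=E^\perp$ and $d=\dim\mathcal V=N-j+1$. One coordinate of a uniform unit vector in $\mathbb R^d$ has density
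$$h_d(x)=\frac{\chi(d-1)}{\sqrt\pi}(1-x^2)_+^{(d-3)/2}.$$
Let $w$ have density proportional to $\exp(\frac12w^TSw)$ on the unit sphere of $\mathcal V$, and let $h$ be the continuous density of $f^Tw$. A uniform unit vector conditioned to be orthogonal to $f$ is uniform on the smaller sphere. Hence the integrand in (9) equals $h(0)/h_d(0)$.

*A lower bound for $h(0)$.* Suppose first that $a_E\le1/2$ and $a_F\le1/4$. The space $\mathcal K=P_{\mathcal V}\operatorname{range}(\Pi)$ has dimension $s$ and contains the range of $P_{\mathcal V}SP_{\mathcal V}$. Put $f_1=P_{\mathcal K}f$. For $z\in\operatorname{range}(\Pi)$ we have $f^TP_{\mathcal V}z=f^Tz$ and $\|P_{\mathcal V}z\|^2\ge\|z\|^2/2$. Therefore
$$\|f_1\|^2\le2\|\Pi f\|^2\le2a_F\le\tfrac12 .$$

Put $\rho=P_{\mathcal K}w$. Apply Lemma 9 inside $\mathcal V$, with $(N,j)$ replaced by $(d,1)$. The value of $\kappa$ is unchanged, so $\mathbb E\rho\rho^T\preceq P_{\mathcal K}/\kappa$.

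Given $\rho$, the direction of $w-\rho$ is uniform in a space of dimension $d-s$. The conditional density of $f^Tw$ at zero is thus
$$a^{-1}h_{d-s}(f_1^T\rho/a),\qquad a^2=(1-\|f_1\|^2)(1-\|\rho\|^2).$$
If $\|\rho\|^2\le1/2$, then $1/4\le a^2\le1$, and Bernoulli's inequality bounds this density below by $h_{d-s}(0)\,(1-2N(f_1^T\rho)^2)$. For every $\rho$, it is consequently at least
$$h_{d-s}(0)\big(1-2\|\rho\|^2-2N(f_1^T\rho)^2\big).$$
By Fatou's lemma, $h(0)$ is at least the mean of the conditional densities at zero. We conclude that
$$\frac{h(0)}{h_d(0)}\ge\frac{\chi(N-j-s)}{\chi(N-j)}\Big(1-\frac{2s}{\kappa}-\frac{4Na_F}{\kappa}-2a_E-4a_F\Big).$$
The last two terms make this inequality valid for all $E$ and $F$, since the bracket is negative when $a_E>1/2$ or $a_F>1/4$.

Insert this bound into (9). By (10) and $\kappa\le N$, the four subtracted terms have total expectation at most $(2+12+6+12)N(s+j)/\kappa^2$. ∎

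## 5. The lower bound: $T_\delta\ge(c_\delta-o(1))\,r\max\{1,D\}$

Fix $0<\beta_0<\beta<c_\delta$. Suppose, for a contradiction, that $T=\lfloor\beta_0r\max\{1,D\}\rfloor$ products suffice along an infinite subsequence. Set
$$k=r-1,\qquad b=\lfloor\beta r\rfloor .$$
Replace the algorithm by the span procedure of Lemma 4, and write $\mathbb P_j$ for probability when $P$ has rank $j$. By Lemma 3,
$$\mathbb P_k\{\hat r=k\}\ge1-\delta-o(1),\qquad\mathbb P_{k\pm1}\{\hat r=k\}\le\delta+o(1). \tag{11}$$

**Step 1: at most $b$ directions are exposed.** By (3) we have $D\le\alpha^{-o(1)}$, so $\tilde\epsilon=\alpha^{1/2-o(1)}$. Choose
$$\nu^2=\tilde\epsilon\log(1/\alpha),\qquad\eta=\nu^2/50 .$$
Then $\nu=\alpha^{1/4-o(1)}$, and the conditions on $\nu$ in Lemma 6(b) eventually hold. By (3), the bound (6) is at most $\min\{T,(1+o(1))T/D\}$, which is eventually at most $b$. Hence (5) shows that the event
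$$\mathcal G=\{\lambda_{b+1}(H)\le1-\eta\}$$
has $\mathbb P_k(\mathcal G)=1-o(1)$. This event depends only on the transcript.

**Step 2: reveal these directions exactly.** Let $L\in\mathbb R^{n\times b}$ hold orthonormal eigenvectors for the $b$ largest eigenvalues of $H$, chosen measurably from the transcript. We add $PL$ to the observed data and compute the density of the enlarged data.

By (4), the joint law of the transcript and $P$ is obtained by weighting the product of the reference law and the uniform law by $\exp(\frac n2\operatorname{tr}PH)$. We may therefore fix the transcript and first decompose a uniform projector $P$ of rank $j\in\{k-1,k,k+1\}$ relative to the fixed matrix $L$.

Since $b\le\min\{j,n-j\}$, the matrix $B=L^TPL$ has the matrix beta density [5, 13]
$$f_j(B)=\frac{\Gamma_b(n/2)}{\Gamma_b(j/2)\,\Gamma_b((n-j)/2)}\,(\det B)^{(j-b-1)/2}\det(I-B)^{(n-j-b-1)/2}$$
on $0\prec B\prec I$. Here $\Gamma_b(a)=\pi^{b(b-1)/4}\prod_{i=0}^{b-1}\Gamma(a-i/2)$.

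Given $B$, invariance shows that $PL=LB+U(B-B^2)^{1/2}$, where $U$ is a uniform orthonormal $b$-frame orthogonal to $L$. This conditional law does not depend on $j$.

Let $P_1$ be the projector onto the range of $PL$. The range of $P-P_1$ lies in
$$\mathcal V=\big(\operatorname{range}L+\operatorname{range}PL\big)^\perp,\qquad\dim\mathcal V=n-2b .$$
Given $PL$, invariance under rotations of $\mathcal V$ makes $P-P_1$ a uniform projector of rank $j-b$ in $\mathcal V$.

Let $H_{\mathcal V}$ be the compression of $H$ to $\mathcal V$. With respect to a measure that does not depend on $j$, the enlarged data thus have density
$$p_j=f_j(B)\,\exp\Big(\frac n2\operatorname{tr}P_1H\Big)\,\Phi_{j-b}(nH_{\mathcal V}). \tag{12}$$

**Step 3: compare three consecutive ranks.** In $f_{k-1}f_{k+1}/f_k^2$, the determinants cancel and the gamma functions telescope. This gives
$$\frac{f_{k-1}(B)f_{k+1}(B)}{f_k(B)^2}=\frac{\chi(k-b)}{\chi(k)}\cdot\frac{\chi(n-k-b)}{\chi(n-k)}=\sqrt{1-\beta}+o(1). \tag{13}$$

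On $\mathcal G$ we have $H_{\mathcal V}\preceq(1-\eta)I$, because $\mathcal V$ is orthogonal to $L$. Apply Theorem 7 to $S=nH_{\mathcal V}$, with
$$N=n-2b,\qquad j=k-b,\qquad s=2T,\qquad\lambda=n(1-\eta).$$
Since $2(T+r)=n\tilde\epsilon^2/32$, we have $\kappa\ge n(\eta-\tilde\epsilon^2/32)$. As $\eta/\tilde\epsilon\to\infty$,
$$\frac{32N(s+j)}{\kappa^2}\le\frac{\tilde\epsilon^2}{(\eta-\tilde\epsilon^2/32)^2}\to0 .$$
The ratio $\chi(N-j-s)/\chi(N-j)$ tends to 1. Combining this with (12) and (13), we obtain, uniformly on $\mathcal G$,
$$p_k\le\big((1-\beta)^{-1/4}+o(1)\big)\sqrt{p_{k-1}p_{k+1}} .$$

**Step 4: conclude.** Integrate the last inequality over $\mathcal G\cap\{\hat r=k\}$. The Cauchy–Schwarz inequality and (11) give, in the limit,
$$1-\delta\le(1-\beta)^{-1/4}\,\delta .$$
This says that $\beta\ge c_\delta$, a contradiction.

The proof used correctness only on symmetric matrices with no singular value in $(1,\gamma)$. To make the norm known, take the direct sum of $A_j$ with the scalar $\theta+1$. On the event of Lemma 3, the norm is then exactly $\theta+1$. This increases $n$ and $r$ by one and does not affect the asymptotics. The lower bound in Theorem 2 is proved. ∎

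## 6. A nearly matching rank estimation scheme

A long tail inflates all the squared singular values of a Gaussian sketch by nearly the same amount. The following scheme removes this common shift. We write $\mathcal T_q$ for the Chebyshev polynomial of degree $q$.

**Algorithm 1: Rank estimation with a shifted Chebyshev sketch.**

*Input:* a matrix $A$ with $\sigma_{r+1}(A)\le1$, a width $r_1>r$, and a number of passes $q\ge1$.

1. Draw an $n\times r_1$ Gaussian matrix $Y_0$, and set $Y_1=AY_0$.
2. For $i=1,\dots,q-1$, set $Y_{i+1}=2A^TY_i-Y_{i-1}$ if $i$ is odd, and $Y_{i+1}=2AY_i-Y_{i-1}$ if $i$ is even.
3. Return $\hat r=\#\{i:\ \sigma_i(Y_q)^2-\sigma_{r_1}(Y_q)^2>8\sqrt{nr_1}\}$.

**Theorem 10.** *Let $r<r_1\le n/4$ and $0<t<\sqrt{r_1}-\sqrt r$. If $\sigma_{r+1}(A)\le1$ and*
$$\mathcal T_q(\gamma)>\frac{4(nr_1)^{1/4}}{\sqrt{r_1}-\sqrt r-t}, \tag{14}$$
*then Algorithm 1, which uses $qr_1$ products, returns a $\gamma$-acceptable integer with probability at least $1-3e^{-t^2/2}$.*

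*Proof.* Let $A=U\Sigma V^T$ be the thin SVD, and let $G=V^TY_0$, which is Gaussian. Then $Y_q=U\mathcal T_q(\Sigma)G$ for odd $q$ and $Y_q=V\mathcal T_q(\Sigma)G$ for even $q$.

Write $Y_q^TY_q=M_1+M_2$, where $M_1$ collects the terms with $\sigma_i(A)>1$. Then $M_2=(\Lambda G)^T(\Lambda G)$ for a diagonal matrix $\Lambda$ with $\|\Lambda\|\le1$.

Put $a=\mathbb E\|\Lambda g\|\le\sqrt n$, where $g$ is a Gaussian vector. Gordon's inequalities [8] state that
$$a-\sqrt{r_1}\le\mathbb E\,\sigma_{r_1}(\Lambda G)\le\mathbb E\,\sigma_1(\Lambda G)\le a+\sqrt{r_1}.$$
Both singular values are 1-Lipschitz functions of $G$. Let $u=\sqrt{r_1}+t\le2\sqrt{r_1}\le\sqrt n$. By Gaussian concentration, except with probability $2e^{-t^2/2}$,
$$\lambda_1(M_2)-\lambda_{r_1}(M_2)\le(a+u)^2-(a-u)_+^2\le4u\max\{a,u\}\le8\sqrt{nr_1}. \tag{15}$$

Let $j_1=\#\{i:\sigma_i(A)>1\}$ and $j_\gamma=\#\{i:\sigma_i(A)\ge\gamma\}$. We must show that $j_\gamma\le\hat r\le j_1$.

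The matrix $M_1$ is positive semidefinite and has rank at most $j_1<r_1$. Hence $\sigma_i(Y_q)^2\in[\lambda_{r_1}(M_2),\lambda_1(M_2)]$ for every $i>j_1$. By (15), $\hat r\le j_1$.

If $j_\gamma\ge1$, apply (1) to the first $j_\gamma$ rows of $G$. Except with probability $e^{-t^2/2}$,
$$\sigma_{j_\gamma}(Y_q)^2\ge\lambda_{r_1}(M_2)+\mathcal T_q(\gamma)^2(\sqrt{r_1}-\sqrt r-t)^2>\lambda_{r_1}(M_2)+16\sqrt{nr_1}.$$
Together with $\sigma_{r_1}(Y_q)^2\le\lambda_1(M_2)$ and (15), this gives $\hat r\ge j_\gamma$. ∎

*Proof of the upper bound in Theorem 2.* Take
$$a=\max\{r^{-1/4},\,1/\log(n/r)\},\qquad r_1=\lceil(1+a)^2r\rceil,\qquad t=a\sqrt r/2. \tag{16}$$
Then $r_1=(1+o(1))r$ and $t\to\infty$, and the right-hand side of (14) is $(n/r)^{1/4+o(1)}$. Since $\mathcal T_q(\gamma)\ge\frac12e^{q\operatorname{arccosh}\gamma}$, some $q=\lceil(1+o(1))D\rceil$ satisfies (14). ∎

For one pass with $r_1=\lceil1.1r\rceil$ and $t=(\sqrt{r_1}-\sqrt r)/2$, condition (14) asks for a gap of order $(n/r)^{1/4}$.

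The shift is what makes this possible. If $\sigma_n(A)=1$, then by (1) every singular value of the normalized sketch $AY_0/\sqrt{r_1}$ is at least $(1-o(1))\sqrt{n/r_1}$ with probability $1-o(1)$. Without the shift, a tolerance in $[1,\gamma]$ therefore counts all of them unless $\gamma$ is at least of order $\sqrt{n/r}$.

### 6.1 Rank estimation compared with range finding

Lemmas 5 and 6(a) also determine the cost of finding the dominant subspace. For sufficiently large $n$, the order of this cost is known from [16]. We include the constant so that the two tasks can be compared.

**Proposition 11.** *Fix $\gamma>1$, $\delta\in(0,1)$ and $0<\tau\le\tau_0:=\sqrt{(\gamma-1)/(8\gamma)}$. Let $r\to\infty$ and $n/r\to\infty$. Suppose that $\sigma_r(A)\ge\gamma$ and $\sigma_{r+1}(A)\le1$, and let $U_1$ hold the leading $r$ left singular vectors. Consider the task of returning, with probability at least $1-\delta$, a matrix $Q$ with at most $2r$ orthonormal columns such that $\|(I-QQ^T)U_1\|\le\tau$. The optimal worst-case number of products is $(2+o(1))rD$.*

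*Proof.* For the upper bound we use the standard rangefinder argument [9]. Take $r_1$ from (16), let $q$ be odd, and let $Q$ span the range of $Y_q$. Split $G$ after row $r$ into $G_1$ and $G_2$, and split $\Sigma$ accordingly. Comparing $U_1$ with $Y_qG_1^\dagger\mathcal T_q(\Sigma_1)^{-1}$ gives, with probability $1-o(1)$,
$$\|(I-QQ^T)U_1\|\le\frac{\|G_2\|\,\|G_1^\dagger\|}{\mathcal T_q(\gamma)}\le\frac{(n/r)^{1/2+o(1)}}{\mathcal T_q(\gamma)} .$$
So $q=(2+o(1))D$ suffices.

For the lower bound, suppose that $T\le2rD$ products suffice, and run the algorithm on $A_r$. On the event of Lemma 3, every unit vector $u$ in the range of $U_1$ satisfies
$$\theta\|W^Tu\|^2=(2+\zeta)\,u^TA_ru-u^TZu\ge2(\gamma-1).$$
Since $\theta\le4\gamma$, we get $\sigma_r(W^TU_1)\ge2\tau_0$. A successful output therefore has $\sigma_r(W^TQ)\ge\tau_0$.

Append the columns of $Q$ to the queries, for a total of $T'=T+2r$, and apply Lemma 4. With positive probability, both $\sigma_r(R)\ge\tau_0$ and the event in (5) hold, where $\tilde\epsilon=8\sqrt{(T'+r)/n}=\alpha^{1/2-o(1)}$. By Lemma 6(a), $I-\theta C$ then has $r$ singular values that are at most $2\tilde\epsilon/\tau_0$. Lemma 5 gives
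$$T'(\log\theta+\tilde\epsilon)\ge r\log\frac{(\theta-1)\tau_0}{2\tilde\epsilon}=\Big(\frac12-o(1)\Big)r\log(n/r).$$
Since $D\to\infty$, it follows from (3) that $T\ge(2-o(1))rD$. ∎

For a fixed gap, the ratio of the cost of counting to the cost of finding thus lies asymptotically between $c_\delta/2$ and $1/2$.

## 7. Discussion

The lower bound applies to any choice of sketching vectors, including structured transforms, and to any processing of the products. It counts products and does not bound arithmetic operations for a matrix whose entries are available. Its growth in $n/r$ is slow: for $\gamma=100$ we have $D\approx\log(n/r)/21$. The results are asymptotic, the constants in Algorithm 1 have not been tuned, and we report no numerical experiments.

The fourth root has a price. Algorithm 1 computes the singular values of a tall matrix, at a cost of $O(mr^2)$ operations. The second sketch in [12] avoids this cost, but by [11] a method that keeps only $O(r^2)$ nonadaptive measurements gives up the improvement.

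Two differences remain between the bounds in Theorem 2. We do not know the optimal leading constant for a fixed $\delta$, although for $D\to\infty$ it lies in $[c_\delta,1]$. When $D>1$ is bounded and not an integer, we also do not know whether rounding up to a whole number of passes is necessary.

Finally, the goal set in [12] allows slack in the singular values but none in the count once a gap is present. The lower bound uses this feature. It does not apply as stated to estimators that may miss the rank by a fixed percentage.

## Appendix A. Proof of Lemma 3

The standard GOE bound [3] gives $\mathbb P\{\|Z\|>2+\zeta\}\le2e^{-n\zeta^2/4}=o(1)$. If $\|Z\|\le2+\zeta$, Weyl's inequalities place $\lambda_{j+1}(A_j),\dots,\lambda_n(A_j)$ in $[-1,1]$. It remains to bound $\lambda_j(A_j)$ from below.

Let $d=\lceil\alpha^{-1/3}\rceil$, and run the block Lanczos process on $Z$ from $W_1=W$. That is, put
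$$G_i=\Big(I-\sum_{l\le i}W_lW_l^T\Big)ZW_i,\qquad W_{i+1}=G_i(G_i^TG_i)^{-1/2}.$$
The compression of $Z$ to $[W_1\ \cdots\ W_d]$ is block tridiagonal. Its diagonal blocks are $W_i^TZW_i$, and its off-diagonal blocks are $(G_i^TG_i)^{1/2}$.

By the conditional invariance used in Lemma 4, each $W_i^TZW_i$ is a $j\times j$ GOE matrix with off-diagonal variance $1/n$. In a suitable basis, $\sqrt n\,G_i$ is an $(n-ij)\times j$ Gaussian matrix. By (1) and the GOE bound, all diagonal blocks are within $O(\alpha^{1/3})$ of zero and all off-diagonal blocks are within $O(\alpha^{1/3})$ of $I_j$. The failure probability is $O(d\,e^{-n\alpha^{2/3}/4})$, which is $o(1)$ because $n\alpha^{2/3}\ge d-1$.

The compression of $\theta P+Z$ is therefore within $O(\alpha^{1/3})$ of $\mathcal J\otimes I_j$. Here $\mathcal J$ is the $d\times d$ tridiagonal matrix with diagonal $(\theta,0,\dots,0)$ and all off-diagonal entries equal to 1. For the vector with entries $u_i=\theta^{-i}$,
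$$u^T\mathcal Ju=(\theta+\theta^{-1})\|u\|^2-u_d^2/\theta\ge(\theta+\theta^{-1}-1/d)\|u\|^2 .$$
By the Courant–Fischer theorem, for small $\alpha$,
$$\lambda_j(\theta P+Z)\ge\theta+\theta^{-1}-O(\alpha^{1/3})\ge\theta+\theta^{-1}-\zeta=(2+\zeta)\gamma .\qquad∎$$
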